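# The complexity of the precedence bound for the Time Window Assignment Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the precedence bound for the Time Window Assignment Vehicle Routing Problem (TWAVRP). This is the root bound obtained when all precedence inequalities of Dalmeijer and Spliet are added to their flow formulation with rounded capacity inequalities. We show that deciding whether the bound reaches a given value is $\Sigma_2^p$-complete. Hence, unless the polynomial hierarchy collapses, this linear relaxation is harder to solve than the integer program it relaxes. Moreover, for every fixed $\varepsilon\in(0,1)$, it is $\Sigma_2^p$-hard to decide whether the inequalities close the entire integrality gap or at most a fraction $\varepsilon$ of it. This holds with two scenarios, equal time window widths and a known optimal value, for asymmetric costs and travel times that satisfy the triangle inequality. Separation, previously known to be co-NP-hard, is also $\Sigma_2^p$-complete. Finally, precedence inequalities at most triple the root bound, and the precedence bound can be approximated within a factor 3 in polynomial time, while any factor below 16/15 is $\Sigma_2^p$-hard.

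Keywords: *Vehicle Routing, Time Window Assignment, Precedence Inequalities, Polynomial Hierarchy.*
MSC codes: *90B06 (Transportation), 90C57 (Branch-and-cut), 90C60 (Computational complexity).*

## 1 Introduction

In the Time Window Assignment Vehicle Routing Problem (TWAVRP), a distributor promises each client a delivery window before demand is known. It then has to keep these promises in every demand scenario, at minimum expected routing cost. The problem is due to Spliet and Gabor (2014), and exact algorithms include those of Dalmeijer and Spliet (2018), Subramanyam et al. (2018) and Dalmeijer and Desaulniers (2018).

The algorithm of Dalmeijer and Spliet (2018) uses precedence inequalities, which extend infeasible path inequalities of Ascheuer et al. (2000) to pairs of scenarios. They forbid a long path from client $i$ to client $j$ in one scenario together with a long path from $j$ to $i$ in another. Dalmeijer and Spliet prove that separation is co-NP-hard, separate exactly the inequalities based on acyclic graphs, and leave algorithms for the cyclic case to further research. In their experiments the inequalities shrink the search tree considerably, but raise the root bound by at most 0.04%.

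This leads us to ask what would happen at the root if *all* precedence inequalities were added. How good is the resulting bound, and how hard is it to compute? We call it the *precedence bound*.

Many classes of cutting planes are known to be hard to separate. Examples are Chvátal–Gomory cuts (Eisenbrand, 1999), several classes of knapsack inequalities (Del Pia et al., 2021) and comb inequalities (Finet and Drouin-Touchette, 2026). For these classes a violated inequality has a short certificate, so an exact integer programming solver suffices to separate them and to compute the corresponding bound.

In this paper, we show that this fails for precedence inequalities, unless the polynomial hierarchy collapses. Deciding whether the precedence bound reaches a given value is $\Sigma_2^p$-complete, whereas the same question for the optimal value of the TWAVRP is in co-NP. We construct two-scenario instances, with asymmetric costs and travel times, that have root bound $7.5$ and optimal value $8$. The acyclic inequalities leave the bound at $7.5$. It is $\Sigma_2^p$-hard to decide whether the full class raises it to exactly $8$ or leaves it arbitrarily close to $7.5$. The same instances show that separation is $\Sigma_2^p$-complete. On the positive side, we approximate the precedence bound within a factor 3 in polynomial time, and show that it is at most three times the ordinary root bound.

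The closest earlier result at this level of the hierarchy is that of Grüne and Wulf (2023). They show that it is $\Sigma_2^p$-complete to find a cheapest set of elements meeting all solutions, for Hamiltonian paths and many other problems. In their setting the weights are free input data. Here they are the variables of a linear program, which can move away from any single cut, and which are subject to routing constraints and to all other precedence inequalities.

We use three ideas from elsewhere. Creating gaps in $\Sigma_2^p$-problems with dispersers and codes is due to Umans (1999) and Mossel and Umans (2002). Our Hamiltonian path gadget is a variant of the textbook reduction from exact cover (Lewis and Papadimitriou, 1998). The factor 3 comes from a fractional version of tour partitioning (Haimovich and Rinnooy Kan, 1985; Altinkemer and Gavish, 1987).

Section 2 defines the relaxation and the bounds. Section 3 treats the strength of the precedence bound and Section 4 its complexity. Section 5 concludes.

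## 2 Problem definition

Let $V'$ be a set of $n$ clients, let $0$ and $n+1$ be the starting and ending depot, and let $V=V'\cup\{0,n+1\}$. The arc set $A$ contains the arcs from $0$ to a client, from a client to $n+1$, and between distinct clients. We call the latter *client arcs*. Costs $c_{uv}\ge0$ and travel times $t_{uv}>0$ satisfy the triangle inequality and need not be symmetric.

Each location $v$ has an exogenous time window $[s_v,e_v]$, inside which a client must be assigned a window of width $w_v$. There is an unlimited number of vehicles of capacity $Q$. Scenario $\omega\in\Omega$ has probability $p_\omega$ and demands $0<d_v^\omega\le Q$.

We write $(S:S')$ for the arcs from $S$ to $S'$, and $x(F)$ for the sum of $x$ over $F$. A *routing* is a set of paths from $0$ to $n+1$ that visits every client once. We identify it with its incidence vector.

### 2.1 Linear relaxation

Let $x^\omega$ be the arc flows, $\theta_v^\omega$ the service times, and $y_v$ the start of the window assigned to $v$. The relaxation is

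$$\min\ \sum_{\omega\in\Omega}p_\omega\, c^\top x^\omega \tag{1}$$

subject to, for all $\omega\in\Omega$,

$$x^\omega(v:V)=x^\omega(V:v)=1\qquad \forall v\in V', \tag{2}$$

$$x^\omega(S:V\setminus S)\ge\lceil d^\omega(S)/Q\rceil\qquad \forall\, \emptyset\ne S\subseteq V', \tag{3}$$

$$\theta^\omega_v-\theta^\omega_u\ge t_{uv}x^\omega_{uv}+(s_v-e_u)(1-x^\omega_{uv})\qquad \forall (u,v)\in(V':V'), \tag{4}$$

$$s_0+t_{0v}\le\theta_v^\omega\le e_{n+1}-t_{v,n+1}\qquad \forall v\in V', \tag{5}$$

$$s_v\le y_v\le\theta_v^\omega\le y_v+w_v\le e_v\qquad \forall v\in V', \tag{6}$$

$$x^\omega\ge0. \tag{7}$$

We denote its value by $LB_0$. Requiring $x$ to be integer gives the TWAVRP, with value $OPT$. By (2), the flow entering a set of clients equals the flow leaving it.

### 2.2 Precedence inequalities

For distinct clients $i,j$ and $S\subseteq V'\setminus\{i,j\}$, let

$$A(i,S,j)=(i:S)\cup(S:S)\cup(S:j)\cup(i:j).$$

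For $F\subseteq A(i,S,j)$, let $\delta_{ij}(S,F)$ be the least travel time of an elementary path in $F$ from $i$ through all of $S$ to $j$. If there is no such path, it is $\infty$.

Take scenarios $\omega\neq\omega'$ and arc sets $F\subseteq A(i,S,j)$ and $F'\subseteq A(j,S',i)$ such that

$$\delta_{ij}(S,F)+\delta_{ji}(S',F')>w_i+w_j. \tag{8}$$

The corresponding *precedence inequality* is

$$x^\omega(F)+x^{\omega'}(F')\le|S|+|S'|+1. \tag{9}$$

It is valid for the TWAVRP (Dalmeijer and Spliet, 2018, Theorem 4).

The precedence bound $LB_P$ is the value of (1)-(7) with all precedence inequalities added. We write $LB_T$ for the value when only those with acyclic $F$ and $F'$ are added. These include the path and tournament precedence inequalities. Thus $LB_0\le LB_T\le LB_P\le OPT$.

We use the following observation (Ascheuer et al., 2000). It holds because the arcs of $A(i,S,j)$ enter only $|S|+1$ clients, and routings contain no cycles.

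**Observation 1.** *If $x$ satisfies (2) and (7), then $x(F)\le|S|+1$ for all $F\subseteq A(i,S,j)$. A routing attains equality if and only if one vehicle visits $i$, the clients in $S$, and $j$ consecutively, using arcs of $F$.*

### 2.3 Remarks

Dalmeijer and Spliet (2018) also include two-commodity flow variables. These do not affect any of the bounds, by the following standard fact.

**Lemma 2.** *If $x^\omega$ satisfies (2), (3) and (7), then there is a flow $0\le f\le Qx^\omega$ with net inflow $d_v^\omega$ at every client $v$, and with no flow into $n+1$.*

*Proof.* The arcs entering any $S\subseteq V'$ have total capacity $Qx^\omega(V\setminus S:S)\ge d^\omega(S)$. The claim follows from the max-flow min-cut theorem. □

The values $f_{uv}+Qx^\omega_{vu}-f_{vu}$, with terms of nonexistent arcs read as zero, satisfy their two-commodity constraints. Their 2-cycle and fleet size inequalities follow from (2) and (3). Hence $LB_0$ is the root bound of their formulation with all rounded capacity inequalities.

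## 3 Strength of the precedence bound

In this section, we enclose the precedence bound between two quantities that are easy to compute. Let $M$ be the value of (1)-(7) for a single scenario, with the right-hand side of (3) replaced by 1. Furthermore, let

$$r_v=c_{0v}+c_{v,n+1},\qquad \mathrm{Rad}=\sum_{\omega\in\Omega}p_\omega\sum_{v\in V'}d_v^\omega r_v/Q.$$

The value $M$ can be computed in polynomial time, because its cut constraints are separated by minimum cut computations (Grötschel et al., 1981).

**Theorem 3.** *If (1)-(7) is feasible, then*

$$\max\{M,\mathrm{Rad}\}\le LB_0\le LB_P\le M+2\,\mathrm{Rad}.$$

*Hence $LB_P\le3LB_0$, and $LB_P$ can be approximated within a factor 3 in polynomial time.*

*Proof.* Take a feasible solution to (1)-(7). Each of its scenarios is feasible for the program defining $M$, so $M\le LB_0$.

Next, take $f$ from Lemma 2. It sends $d_v^\omega$ units from $0$ to each client $v$, and $Qx^\omega-f$ sends $d_v^\omega$ units from each client $v$ to $n+1$. Flow decomposition and the triangle inequality give $Q\,c^\top x^\omega\ge\sum_vd_v^\omega r_v$. Hence $\mathrm{Rad}\le LB_0$.

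For the upper bound, let $(\hat x,\hat\theta,\hat y)$ attain $M$. Fix $\omega$ and put $a_v=d_v^\omega/Q$. On client arcs, set

$$x^\omega_{uv}=\hat x_{uv}\max\{0,1-a_u-a_v\}.$$

The flow removed from $(u,v)$ is added to both $(u,n+1)$ and $(0,v)$. Set $\theta^\omega=\hat\theta$ and $y=\hat y$. Constraints (2) and (5)-(7) hold. Constraint (4) holds for the flow values $0$ and $\hat x_{uv}$, and therefore for all values in between.

To verify (3), let $k=\lceil a(S)\rceil\le|S|$. We have to show that $x^\omega(S:S)\le|S|-k$. The left-hand side is a convex function of $a$, so it suffices to check the vertices of the polytope $\{a\in[0,1]^S: a(S)\ge k-1\}$. These are incidence vectors of sets $B\subseteq S$ with $|B|\ge k-1$. At such a vertex the function equals $\hat x(S\setminus B:S\setminus B)$. This is zero if $B=S$, and at most $|S|-|B|-1\le|S|-k$ otherwise.

To verify (9), let $U=S\cup S'\cup\{i,j\}$. By (2),

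$$\hat x(F)\le|S|+1-\hat x(S\cup\{i\}:V\setminus U),\qquad \hat x(F')\le|S'|+1-\hat x(S'\cup\{j\}:V\setminus U).$$

The two subtracted terms sum to at least $\hat x(U:V\setminus U)\ge1$. As $x^\omega\le\hat x$ on client arcs in every scenario, (9) follows.

Finally, removing one unit of flow from $(u,v)$ adds a cost of $c_{u,n+1}+c_{0v}-c_{uv}\le\min\{r_u,r_v\}$. Therefore

$$c^\top x^\omega\le M+\sum_{(u,v)\in(V':V')}\hat x_{uv}(a_ur_u+a_vr_v)\le M+2\sum_{v\in V'}a_vr_v.$$

Taking the expectation over the scenarios completes the proof. □

## 4 Complexity of the precedence bound

We reduce from the problem of deciding whether a formula

$$\Phi=\exists\alpha\in\{0,1\}^\nu\ \forall\beta\ \varphi(\alpha,\beta)$$

is true, which is $\Sigma_2^p$-complete (Stockmeyer, 1976). We assume $\nu\ge2$, and call $\alpha$ *good* if $\varphi(\alpha,\beta)$ holds for all $\beta$. Throughout, $\varepsilon\in(0,1)$ is a fixed rational.

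The outline is as follows. Scenario 2 saves cost by using the arc $(j,i)$. Scenario 1 saves cost by traveling from $i$ to $j$ through a large set $X$. Both savings are compatible only if the path through $X$ is fast, and fast paths need certain costly arcs.

If $\Phi$ is true, these arcs split into small groups, each of which meets all fast paths. The corresponding inequalities force the relaxation to pay in full. If $\Phi$ is false, there are no such small groups, and a tiny flow on each costly arc satisfies all precedence inequalities.

### 4.1 A graph encoding the formula

Let $q$ be the smallest prime with $q\ge4\nu/\varepsilon$. Let $Z=\mathbb F_q^2$ and $K=q^2/(2\nu)$, and note that $K\ge1$ and $q^2-K\ge q$. For $\alpha\in\{0,1\}^\nu$ and $\kappa\in\mathbb F_q$, define the *curve*

$$\Gamma(\alpha,\kappa)=\{(\xi,\ \kappa+\alpha_1\xi+\dots+\alpha_\nu\xi^\nu):\xi\in\mathbb F_q\}.$$

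For fixed $\alpha$, these $q$ curves partition $Z$. We call $Y\subseteq Z$ *harmless* if $|Y|\le K$ and $Y$ contains no curve $\Gamma(\alpha,\kappa)$ with $\alpha$ good.

**Lemma 4.** *In polynomial time, we can construct a directed graph $H$ whose vertices are labeled early or late, with the following properties.*

1. *$H$ has an early source without incoming arcs and a late sink without outgoing arcs. All arcs leaving the source enter early vertices. At least two arcs enter the sink, and all of them leave late vertices. Some two early vertices are joined by arcs in both directions.*
2. *There are exactly $q^2$ arcs from a late to an early vertex, labeled $a_z$ for $z\in Z$.*
3. *For every $U\subseteq Z$, $H$ has a Hamiltonian path that uses $a_z$ exactly for $z\in U$ if and only if $Z\setminus U$ is harmless.*
4. *The construction also gives an ordering of the vertices, from source to sink, that lists all early vertices first and in which exactly one consecutive pair is not an arc of $H$.*

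*Proof.* See Appendix A. □

We call the arcs $a_z$ *special*, the other arcs of $H$ *ordinary*, and the ordering in property 4 the *default* ordering. Let $H$ have $T+1$ vertices and $\mu$ arcs. Since the empty set is harmless, $H$ has a Hamiltonian path, so $\mu\ge T$. Put

$$\gamma=\frac1{2\mu},\qquad R=2\mu+T,\qquad \tau=R(T+1).$$

Then $1\le R\gamma\le2$.

### 4.2 TWAVRP instance

Take copies $H_1,\dots,H_R$ of $H$, and identify the sink of each copy with the source of the next. Let $i$ be the source of $H_1$, let $j$ be the sink of $H_R$, and let $X$ be the set of all other vertices. The clients are $X\cup\{i,j,g,h\}$, where $g$ and $h$ are new. Hence $n=RT+3$.

**Demands.** Let $Q=n$, and take two scenarios of probability $1/2$. In scenario 1, clients $g$ and $h$ have demand $Q$. All other demands, in both scenarios, equal 1.

**Costs.** Each client in $X$ is a non-sink vertex of exactly one copy $H_r$. Its *level* is $2r-1$ if it is early in that copy, and $2r$ otherwise. Let $\mathcal B$ be the set of arcs in $(X:X)$ that go to a strictly lower level. In particular, $\mathcal B$ contains all special arcs. Arcs in $\mathcal B$ cost $1/q$, and the other arcs in $(X:X)$ cost 0.

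Cost 1 is given to all arcs entering $n+1$ and to the arcs

$$(0,g),\ (0,h),\ (0,i),\ (g,j),\ (j,i),\ (h:X),\ (i:X),\ (X:j).$$

The remaining arcs form the set $\mathcal E$ and cost 2.

The triangle inequality holds within $X$, because a path that ends at a lower level than it starts contains an arc of $\mathcal B$. It extends to all locations, because the other costs are 1 or 2 and do not distinguish between the clients in $X$.

**Times.** The arcs of $H_1,\dots,H_R$ have travel time 1. All arcs leaving $j$ have travel time $\Lambda=4n$, and all other arcs have travel time 2. These times satisfy the triangle inequality. Every client has width

$$w=(\tau-1+\Lambda)/2,$$

so $2n\le w\le3n$. All exogenous windows are $[0,\bar e]$ with $\bar e=10n/\gamma$. Every route takes at most $6n$ time, so these windows exclude no route.

We call an elementary path from $i$ through all of $X$ to $j$ *fast* if its travel time is less than $\tau$. As travel times are integer, the sets $F\subseteq A(i,X,j)$ and $F'=\{(j,i)\}$, with $S=X$ and $S'=\emptyset$, satisfy (8) if and only if $F$ contains no fast path.

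**Observation 5.** *Every fast path contains a Hamiltonian path of some $H_r$.*

*Proof.* The path has $RT$ arcs, and fewer than $R$ of them have travel time 2. Each arc leaves a non-sink vertex of exactly one copy. So for some $r$, all $T$ arcs leaving non-sink vertices of $H_r$ have travel time 1, and thus belong to $H_r$. These are $T$ arcs of a path on $T+1$ vertices, so they form a Hamiltonian path of $H_r$. □

### 4.3 Lower bounds

Next, we bound the cost of an arbitrary solution.

**Lemma 6.** *Every feasible solution to (1)-(7) satisfies*

$$x^1(A(i,X,j))\ge|X|+1-x^1(\mathcal E), \tag{10}$$

*and has objective value at least*

$$\frac{15}2+\frac12\Big(x^1(\mathcal E)+\frac{x^1(\mathcal B)}q+1-x^2_{ji}\Big). \tag{11}$$

*Proof.* In scenario 1, Constraints (3) for the sets $\{g,v\}$ and $\{h,v\}$ force zero flow on all client arcs at $g$ and $h$. These two clients are thus served by direct trips, at total cost 4.

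At least one unit of flow enters each of $i$, $j$ and $X$, and at least one unit goes from $X\cup\{i,j\}$ to $n+1$. Every arc outside $(X:X)$ costs 1, plus 1 if it is in $\mathcal E$. Hence

$$c^\top x^1\ge8+x^1(\mathcal E)+x^1(\mathcal B)/q.$$

The inflows of the clients in $X\cup\{j\}$ sum to $|X|+1$. An arc that enters one of them and is not in $A(i,X,j)$ either leaves $g$ or $h$, or is in $\mathcal E$. This gives (10).

In scenario 2, at least one unit of flow enters each of $g,h,i,j$ and $X$. Let $\lambda=x^2_{0g}+x^2_{0h}+x^2_{0i}$. At least $\lambda$ units enter $n+1$, and exactly $3-\lambda-x^2_{ji}$ units enter $g$, $h$ and $i$ through arcs of $\mathcal E$. Hence $c^\top x^2\ge8-x^2_{ji}$. Averaging the two scenarios gives (11). □

**Proposition 7.** *We have $OPT=8$. If $\Phi$ is true, then also $LB_P=8$.*

*Proof.* In both scenarios, serve $g$ and $h$ by direct trips, and let a third vehicle travel from $i$ to $j$ using the default ordering in every copy. With identical service times in both scenarios this is feasible, and it costs 8.

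Suppose that an integer solution costs less than 8. By (11), we have $x^1(\mathcal E)=0$, $x^2_{ji}=1$ and $x^1(\mathcal B)<q$. By (10) and Observation 1, scenario 1 contains a path from $i$ through all of $X$ to $j$. Its travel time plus $\Lambda$ is at most

$$(\theta^1_j-\theta^1_i)+(\theta^2_i-\theta^2_j)\le2w,$$

so the path is fast. By Observation 5 and Lemma 4, it uses at least $q^2-K\ge q$ special arcs. This contradicts $x^1(\mathcal B)<q$.

Now let $\alpha$ be good. For $\kappa\in\mathbb F_q$, let $D_\kappa$ consist of the arcs $a_z$ with $z\in\Gamma(\alpha,\kappa)$, in all copies. No harmless set contains $\Gamma(\alpha,\kappa)$. By Observation 5 and Lemma 4, every fast path therefore meets $D_\kappa$. Hence

$$x^1(A(i,X,j)\setminus D_\kappa)+x^2_{ji}\le|X|+1 \tag{12}$$

is a precedence inequality. Together with (10), it gives

$$x^1(\mathcal E)+x^1(D_\kappa)+1-x^2_{ji}\ge1.$$

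The sets $D_\kappa$ are $q$ disjoint subsets of $\mathcal B$. Averaging over $\kappa$ shows that (11) is at least 8. □

### 4.4 A fractional solution

For every arc $a=(u,v)$ of $H$, we fix an ordering $P_a$ of the vertices of $H$, from source to sink, in which $v$ directly follows $u$.

- If $a$ is ordinary, $P_a$ lists all early vertices first. This is possible by property 1 of Lemma 4.
- If $a$ is special, $P_a$ lists the source, $u$, $v$, the other early vertices, and the other late vertices.

Viewed as a path in a copy of $H$, the ordering $P_a$ contains no arc of $\mathcal B$ in the first case, and only $a$ in the second case.

Let $\eta\in\{0,\gamma/K\}$. In each copy, independently, select $P_a$ with probability $\gamma$ for each ordinary arc $a$, and with probability $\eta$ for each special arc $a$. With the remaining probability, which is at least $1-\mu\gamma=1/2$, select the default ordering. Concatenating the selected orderings gives a route from $i$ to $j$.

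Let $\bar x^1$ be the expected incidence vector of the routing formed by this route and direct trips to $g$ and $h$. In every copy, ordinary arcs have flow at least $\gamma$ and special arcs have flow exactly $\eta$.

Let $\bar x^2$ be the routing with two routes. One visits $g,j,i$. The other visits $h$ and then $X$, in the order given by the default orderings.

**Lemma 8.** *The vector $\bar x$ extends to a feasible solution to (1)-(7), with objective value $15/2+Rq\eta/2$.*

*Proof.* Scenario 1 costs $8+Rq^2\eta/q$ and scenario 2 costs 7. Constraints (2), (3) and (7) hold because $\bar x^1$ and $\bar x^2$ are averages of routings that respect the vehicle capacity.

We set $\theta^1=\theta^2=y$. Clients $g$ and $h$ are served at time 2, client $j$ at time 4, and client $i$ at time $4+\Lambda$. The $k$-th client of $X$ in the default order is served at time $4+\Lambda+2k$. All these times lie in $[2,6n]$, so (5) and (6) hold.

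Constraint (4) holds if $y_v-y_u\ge t_{uv}$. This covers the client arcs used in scenario 2. In scenario 1, it covers all arcs of the default orderings except the one entering $j$.

Every other client arc has flow at most $1-\gamma$. Indeed, an arc outside the default orderings has flow at most $1/2$ in scenario 1, and two different arcs entering $j$ have flow at least $\gamma$. For these arcs, the right-hand side of (4) is at most $\Lambda-\gamma\bar e=-6n$, so (4) holds as well. □

Only one type of precedence inequality can be violated by $\bar x$.

**Lemma 9.** *If $\bar x$ violates a precedence inequality, then its arc set in scenario 1 is $A(i,X,j)\setminus D$, for a set $D\subseteq A(i,X,j)$ that meets every fast path and has $\bar x^1(D)<1$.*

*Proof.* Write the inequality with $F\subseteq A(u,S,v)$ in scenario 1 and $F'\subseteq A(v,S',u)$ in scenario 2. By Observation 1, a violation requires $\bar x^1(F)>|S|$ and $\bar x^2(F')>|S'|$.

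Again by Observation 1, one of the routings averaged in $\bar x^1$ contains a path in $F$ from $u$ through $S$ to $v$. Likewise, $\bar x^2$ contains a path in $F'$ from $v$ through $S'$ to $u$. So $u$ and $v$ share a route in both scenarios, which implies that $u,v\in X$ or $(u,v)=(i,j)$.

In the first case, both paths lie within $X$. Their total travel time is at most $4n\le2w$, which contradicts (8).

In the second case, $S=X$, $S'=\emptyset$ and $F'=\{(j,i)\}$. Let $D=A(i,X,j)\setminus F$. By (8), $D$ meets every fast path. As $\bar x^1(A(i,X,j))=|X|+1$ and $\bar x^2_{ji}=1$, the inequality is violated if and only if $\bar x^1(D)<1$. □

**Proposition 10.** *For both values of $\eta$, the vector $\bar x$ satisfies all precedence inequalities with acyclic $F$ and $F'$. If $\Phi$ is false and $\eta=\gamma/K$, it satisfies all precedence inequalities.*

*Proof.* Suppose that an inequality is violated, and take $D$ from Lemma 9. Every copy contains two opposite ordinary arcs within $X$. If $A(i,X,j)\setminus D$ is acyclic, then $D$ contains one of them in every copy. This gives $\bar x^1(D)\ge R\gamma\ge1$, a contradiction.

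Now let $\Phi$ be false and $\eta=\gamma/K$. We obtain a contradiction by constructing a fast path that avoids $D$. Let $D_r$ be the arcs of $D$ that leave a non-sink vertex of $H_r$. These sets partition $D$. We choose a path through each copy, distinguishing three cases.

1. *$\bar x^1(D_r)<\gamma$.* Then $D_r$ contains no ordinary arc and fewer than $K$ special arcs. No $\alpha$ is good, so the labels of these special arcs form a harmless set. By Lemma 4, $H_r$ has a Hamiltonian path that avoids $D$. Its travel time is $T$.
2. *$\gamma\le\bar x^1(D_r)<1/2$.* All arcs of the default ordering have flow at least $1/2$, so this ordering avoids $D$. Its travel time is $T+1$.
3. *$\bar x^1(D_r)\ge1/2$.* The expected number of arcs of $D$ in the ordering selected for this copy is $\bar x^1(D_r)<1$. Hence some ordering avoids $D$. Its travel time is at most $2T$.

Since $\bar x^1(D)<1$, fewer than $1/\gamma=2\mu$ copies are in cases 2 and 3, and at most one is in case 3. So at least $T+1$ copies are in case 1. The concatenated path avoids $D$ and has travel time at most

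$$R(T+1)-(T+1)+(T-1)<\tau.$$

This is the required fast path. □

### 4.5 Hardness of the bound and of separation

We can now state the main result.

**Theorem 11.** *Fix a rational $\varepsilon\in(0,1)$. From $\Phi$, we can construct in polynomial time a TWAVRP instance and a feasible solution $\bar x$ to its relaxation (1)-(7), such that*

$$LB_0=LB_T=15/2,\qquad OPT=8,$$

*and the following hold.*

1. *If $\Phi$ is true, then $LB_P=8$, and $\bar x$ violates a precedence inequality by at least $1-\varepsilon$.*
2. *If $\Phi$ is false, then $LB_P\le15/2+\varepsilon/2$, and $\bar x$ satisfies all precedence inequalities.*

*The instance has two equally likely scenarios, equal time window widths, and exogenous windows that exclude no route. After scaling, its data are polynomially bounded integers.*

*Proof.* Take the instance of Section 4.2. Lemma 6 gives $LB_0\ge15/2$. Lemma 8 and Proposition 10, with $\eta=0$, give $LB_T\le15/2$. Proposition 7 gives $OPT=8$.

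Let $\bar x$ be the solution with $\eta=\gamma/K$. Then

$$Rq\eta=R\gamma\cdot\frac{2\nu}q\le\varepsilon.$$

If $\Phi$ is false, the claim follows from Lemma 8 and Proposition 10. If $\Phi$ is true, then $LB_P=8$ by Proposition 7, and $\bar x$ violates (12) by $1-\bar x^1(D_\kappa)=1-Rq\eta\ge1-\varepsilon$. □

**Corollary 12.** *The following problems are $\Sigma_2^p$-complete.*

1. *Given an instance and a rational $B$, decide whether $LB_P\ge B$.*
2. *Given an instance and a rational feasible solution to (1)-(7), decide whether it violates a precedence inequality.*

*Moreover, approximating $LB_P$ within any fixed factor below $16/15$ is $\Sigma_2^p$-hard.*

*Proof.* All hardness claims follow from Theorem 11, using $8/(15/2)=16/15$ for the last one.

For membership of the second problem, we guess a violated inequality of the form (9). Condition (8) is a statement about all pairs of paths, and is therefore checked with one universal quantifier.

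For the first problem, $LB_P\ge B$ holds if and only if the constraints have no common point with the open halfspace in which (1) is less than $B$. By Helly's theorem, this is witnessed by a subfamily whose size is at most the number of variables plus one. We guess this subfamily, verify its infeasibility by linear programming, and check (8) for its precedence inequalities with one universal quantifier. □

In contrast, deciding whether $OPT\ge B$ is in co-NP. Unless the polynomial hierarchy collapses, a polynomial-time algorithm that may solve arbitrary integer programs at unit cost therefore cannot compute $LB_P$. Nor can it be guaranteed to find a violated precedence inequality when one is violated by $1-\varepsilon$. By Observation 1, a violation never exceeds 1.

Theorem 11 is unaffected by two natural ways of strengthening the relaxation. First, we may add any inequalities in a single $x^\omega$ that hold for all routings respecting the capacity in that scenario, because $\bar x^\omega$ is an average of such routings. Second, Dalmeijer and Spliet (2018) mention that $\delta_{ij}$ may be restricted to paths that respect the exogenous windows. In our instances, all paths do.

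## 5 Conclusion

In this paper we determine the complexity of the root bound of the TWAVRP with all precedence inequalities. Deciding whether this bound reaches a given value is $\Sigma_2^p$-complete, and so is separating the inequalities. The cyclic inequalities can close an integrality gap on which the acyclic ones have no effect, but it is $\Sigma_2^p$-hard to recognize when they do. The improvement over the ordinary root bound is at most a factor 3.

These are worst-case results, and they do not rule out effective heuristics for cyclic inequalities on practical instances. Our hard instances have asymmetric costs and travel times, so the complexity for Euclidean instances is a topic for further research. It also remains open where, between $16/15$ and $3$, the precedence bound becomes approximable, and what the largest possible ratio $LB_P/LB_0$ is within the same interval.

## References

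K. Altinkemer and B. Gavish. Heuristics for unequal weight delivery problems with a fixed error guarantee. *Operations Research Letters*, 6(4):149–158, 1987.

N. Ascheuer, M. Fischetti, and M. Grötschel. A polyhedral study of the asymmetric traveling salesman problem with time windows. *Networks*, 36(2):69–79, 2000.

K. Dalmeijer and G. Desaulniers. Addressing orientation-symmetry in the Time Window Assignment Vehicle Routing Problem. Les Cahiers du GERAD G-2018-48, 2018.

K. Dalmeijer and R. Spliet. A branch-and-cut algorithm for the Time Window Assignment Vehicle Routing Problem. *Computers & Operations Research*, 89:140–152, 2018. Numbering as in Econometric Institute report EI2016-39.

A. Del Pia, J. Linderoth, and H. Zhu. On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556, 2021.

F. Eisenbrand. On the membership problem for the elementary closure of a polyhedron. *Combinatorica*, 19(2):297–300, 1999.

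Y. Finet and V. Drouin-Touchette. Separating comb inequalities is NP-hard. arXiv:2610.09065, 2026.

M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2):169–197, 1981.

C. Grüne and L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540, 2023.

M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4):527–542, 1985.

A. K. Lenstra. Factoring multivariate polynomials over finite fields. *Journal of Computer and System Sciences*, 30(2):235–248, 1985.

H. R. Lewis and C. H. Papadimitriou. *Elements of the Theory of Computation*. Prentice Hall, second edition, 1998.

E. Mossel and C. Umans. On the complexity of approximating the VC dimension. *Journal of Computer and System Sciences*, 65(4):660–671, 2002.

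R. Spliet and A. F. Gabor. The Time Window Assignment Vehicle Routing Problem. *Transportation Science*, 49(4):721–731, 2014.

L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

A. Subramanyam, A. Wang, and C. E. Gounaris. A scenario decomposition algorithm for strategic time window assignment vehicle routing problems. arXiv:1806.03220, 2018.

M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1):180–193, 1997.

C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of the 40th Symposium on Foundations of Computer Science*, 465–474, 1999.

## A Proof of Lemma 4

We first show that harmless sets have short certificates. We then express the verification of a certificate as an exact cover problem, and turn the latter into a graph.

**Certificates for harmless sets**

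Let $Y\subseteq Z$ with $|Y|\le K$. We list the curves contained in $Y$ by the method of Sudan (1997). The number of monomials $\xi^k\zeta^l$ with $k+\nu l<q$ is

$$\sum_{l\ge0}\max\{0,q-\nu l\}>\frac{q^2}{2\nu}=K.$$

Hence Gaussian elimination yields a nonzero linear combination $W(\xi,\zeta)$ of these monomials that vanishes on $Y$.

Suppose that $Y$ contains the graph of a polynomial $\pi$ of degree at most $\nu$. Then $W(\xi,\pi(\xi))$ has degree less than $q$ and has $q$ roots, so it is the zero polynomial. It follows that $\zeta-\pi(\xi)$ divides $W$.

A bivariate polynomial over the prime field $\mathbb F_q$ can be factored deterministically in time polynomial in its degree and $q$ (Lenstra, 1985). We can thus list all curves in $Y$ in polynomial time. A certificate that $Y$ is harmless gives, for each listed curve $\Gamma(\alpha,\kappa)$, an assignment $\beta$ for which $\varphi(\alpha,\beta)$ is false.

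**Exact cover instance**

By the above, we can build a Boolean circuit of polynomial size with the following behavior. Its inputs are a bit $u_z$ for each $z\in Z$, one more bit $u_*$, and the bits of a certificate. It accepts if and only if $u_*=1$ or the certificate shows that $\{z\in Z:u_z=0\}$ is harmless. Every gate has at most two inputs.

We create an element for every wire, for every gate, and for every $z\in Z\cup\{*\}$. We also create an element $(G,p,b)$ for every gate $G$, wire $p$ incident to $G$, and bit $b$. There are three types of sets.

- For every wire $p$ and bit $b$, one set contains $p$ and all elements $(G,p,1-b)$. If $p$ is the input $u_z$, with $z\in Z\cup\{*\}$, and $b=0$, the set also contains $z$. For the output wire, we omit the set with $b=0$.
- For every gate $G$ and row $\sigma$ of its truth table, one set contains $G$ and the elements $(G,p,\sigma(p))$ for all wires $p$ incident to $G$.
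- For every $z\in Z\cup\{*\}$, there is a singleton $C_z=\{z\}$.

An exact cover selects one bit per wire and one row per gate. The elements $(G,p,b)$ force the rows to agree with the bits. Hence exact covers correspond to accepting computations, and $C_z$ is selected if and only if $u_z=1$. This has two consequences.

(a) For $U\subseteq Z$, there is an exact cover that avoids $C_*$ and whose singletons $C_z$ are exactly those with $z\in U$ if and only if $Z\setminus U$ is harmless.

(b) Setting $u_*=1$ and all other inputs to 0 gives an explicit exact cover that contains $C_*$ and no $C_z$ with $z\in Z$.

**The graph**

Number the sets $1,\dots,N$, starting with the $q^2$ singletons $C_z$ for $z\in Z$. Number the elements $1,\dots,L$, with $*$ last. We construct a graph $H^+$ with *junctions* $v_0,\dots,v_{N+L}$.

For every set $C$ and element $l\in C$, we add a *link* $(C,l)$. It has a left, a middle and a right vertex, and the middle vertex is joined to the other two by arcs in both directions. We further add the following arcs.

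- For the $k$-th set, we add a *skip arc* $(v_{k-1},v_k)$ and a *chain* through the links of this set. The chain has an arc from $v_{k-1}$ to the left vertex of the first link, from the right vertex of each link to the left vertex of the next, and from the right vertex of the last link to $v_k$.
- For every link $(C,l)$, we add an arc from $v_{N+l-1}$ to its right vertex, and an arc from its left vertex to $v_{N+l}$.

A Hamiltonian path runs from $v_0$ to $v_{N+L}$ and visits every middle vertex between its two neighbors. So if it enters a link on one side, it leaves on the other side. It follows that the path visits the junctions in order. For every set, it takes either the skip arc or the entire chain. For every element $l$, it crosses exactly one link $(C,l)$ from right to left.

Such a sequence of choices visits every link once if and only if the links crossed from right to left are exactly the links of the skipped sets. Hence Hamiltonian paths of $H^+$ correspond to exact covers, where the selected sets are the skipped ones.

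Let $H$ be $H^+$ without the skip arc of $C_*$. Its source is $v_0$ and its sink is $v_{N+L}$. The early vertices are $v_0,\dots,v_{q^2-1}$ and the vertices of the links $(C_z,z)$ with $z\in Z$. All other vertices are late.

Property 1 holds by construction. In particular, the last element $*$ belongs to two sets, and both of its links are late.

The only arcs from a late to an early vertex are the arcs $a_z$ from a junction to the right vertex of a link $(C_z,z)$ with $z\in Z$. This is property 2.

A Hamiltonian path uses $a_z$ if and only if its exact cover contains $C_z$. Hence (a) gives property 3.

Finally, consider the Hamiltonian path of $H^+$ that corresponds to the cover in (b). It takes the chains of the first $q^2$ sets, so it visits all early vertices first. Its only arc outside $H$ is the skip arc of $C_*$. This is property 4. □
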